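# On Networks That Guarantee a Pure Equilibrium in Fully Homogeneous Binary Public Goods Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Binary Networked Public Goods (BNPG) game, each vertex of a graph chooses whether to contribute to a good that also benefits its neighbors. We call a graph *solvable* if every fully homogeneous BNPG game on it has a pure strategy Nash equilibrium (PSNE). Paths, cycles, complete graphs and bi-cliques are known to be solvable. We ask which other graphs are. We prove that recognizing solvable graphs is $\Pi_2^p$-complete. It is NP-complete for graphs of maximum degree 3 and coNP-complete for trees. In contrast, the graphs all of whose induced subgraphs are solvable are characterized by three forbidden induced subgraphs, and we list these graphs explicitly. We also show that, for $n\ge4$, exactly $\lceil n/2\rceil$ edge deletions are needed to make the complete graph on $n$ vertices unsolvable, and we give FPT recognition algorithms for three parameters.

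## 1 Introduction

A BNPG game models a community whose members each decide whether to take a costly action, such as getting vaccinated, that also benefits their neighbors. Such a game need not have a PSNE, and Exists-PSNE, the problem of deciding whether it has one, is NP-complete [14, 15].

The input to Exists-PSNE contains both the network and the utilities. However, a planner may know the network without knowing the utilities, and one network may carry many different public goods. It is then natural to ask whether the network alone guarantees an equilibrium. If utilities may differ arbitrarily between players, only edgeless graphs do, because the ends of any edge can be made to play matching pennies.

The situation changes for *fully homogeneous* games, where all players have the same benefit function and the same cost. Maiti and Dey [9] proved that these games always have a PSNE on paths, cycles, complete graphs and bi-cliques. We call a graph with this guarantee *solvable*, and we ask two questions.

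- Can solvable graphs be recognized efficiently?
- In each of the four known families, all induced subgraphs are solvable too, so the guarantee survives when players leave. Which graphs have this stronger property?

We determine the exact complexity of the first problem and give a complete answer to the second.

### 1.1 Related Work

The closest work is that of Maiti and Dey [9]. Besides the existence theorem above, they study the parameterized complexity of Exists-PSNE, following Yu et al. [15]. Further algorithms and hardness results are due to Yang and Wang [14].

Later papers fix the common best-response pattern and let the graph vary. Papadimitriou and Peng [12] do this for directed graphs. For undirected graphs, Gilboa and Nisan [6], Klimm and Stahlberg [8] and Gilboa [5] together classify the patterns with finitely many ones. We fix the graph and let the pattern vary. To our knowledge, neither of our questions has been studied before.

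Guarantees that depend only on the graph have been considered in other models. Neary [10] shows that the bipartite graphs are exactly those on which every binary-action game of strategic substitutes has a PSNE. Dilkina et al. [4] study how the topology affects the probability of a PSNE under random payoffs. Bridoux et al. [3] show that it is NEXPTIME-complete to decide whether a signed digraph is the interaction graph of a Boolean network without fixed points. In all three models, each vertex has its own rule. Our terminology follows Gurvich's Nash-solvable game forms [7].

We borrow several ideas. The use of pendant leaves to make different players read different parts of a common pattern is from [9]. Reductions from 1-in-3 satisfiability, with gadgets whose boundary vertices are forced to play 0, appear in [5, 6, 8]. The linear description of alternating patterns is from [12]. Our structural result builds on work of Olariu [11] and Alekseev [1].

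### 1.2 Parameters

We examine the recognition problem under the graph parameters considered in [9].

- *Maximum degree.* Graphs of maximum degree at most 2 are solvable [9], so degree 3 is the first nontrivial case.
- *Treewidth, treedepth, circuit rank and diameter.* Exists-PSNE is in P when any of the first three is bounded [9]. All four are bounded on trees of bounded radius.
- *Distance from complete graph.* This is the number $d_2$ of non-adjacent pairs of vertices. It lets us measure how robust the guarantee for complete graphs is.
- *Vertex cover number.* Bounding it is more restrictive than bounding treedepth, which makes it a natural place to look for tractability.

## 2 Preliminaries

Graphs are finite, simple and undirected. We write $[k]=\{1,\dots,k\}$ and $\mathbb N_0=\{0,1,2,\dots\}$. The degree of $v$ is $d(v)$, the maximum degree is $\Delta$, and the number of vertices is $n$. The notation $O^*$ hides polynomial factors.

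A *profile* on $G=(V,E)$ is a vector $x\in\{0,1\}^V$. Let $n_v$ be the number of neighbors of $v$ that play 1; we say that $v$ *sees* $n_v$. A fully homogeneous BNPG game is given by a non-decreasing function $g:\mathbb N_0\to\mathbb R^+$ and a cost $c\in\mathbb R^+$. The utility of $v$ is $g(x_v+n_v)-c\,x_v$. A PSNE is a profile in which no player gains by changing her action.

**Definition 1.** A graph is *solvable* if every fully homogeneous BNPG game on it has a PSNE. It is *hereditarily solvable* if all its induced subgraphs are solvable. Solvability is the problem of deciding whether a given graph is solvable.

A *pattern* is a function $T:\mathbb N_0\to\{0,1\}$. We say, for example, that $T$ *begins with* 110 if $T(0)=T(1)=1$ and $T(2)=0$. A vertex $v$ *best-responds* if $x_v=T(n_v)$. A *$T$-equilibrium* is a profile in which every vertex best-responds. Only the values $T(0),\dots,T(\Delta)$ matter.

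**Lemma 2 (⋆).** *A graph is solvable if and only if it has a $T$-equilibrium for every pattern $T$.*

We use patterns from now on. A graph is solvable exactly when all its components are. A *perfect code* is a vertex set that meets every closed neighborhood exactly once.

**Observation 3.** *A graph has a $T$-equilibrium in each of the following cases.*

1. *$T(0)=0$.*
2. *$T$ begins with 10 and the graph has a perfect code.*
3. *$T$ begins with 111 and no two vertices of degree at least 3 are adjacent.*

*Proof.* In case 1, everyone plays 0. In case 2, exactly the vertices of the code play 1. In case 3, the vertices of degree at most 2 play 1, and every other vertex $v$ plays $T(d(v))$. ∎

The *paw* is a triangle with a pendant vertex. The *fork* is $K_{1,3}$ with one edge subdivided once. We write $B(a,b,\mu)$ for $K_{a,b}$ with a matching of $\mu$ edges removed. We use the following published results.

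**Fact 4.**

1. *Paths and cycles are solvable [9].*
2. *Given a tree decomposition of width $k$, Exists-PSNE can be decided in time $O^*(\Delta^{O(k)})$ [9].*
3. *If $T$ consists of finitely many ones followed only by zeros, then every graph has a $T$-equilibrium [8, Theorem 3.3].*
4. *A connected graph with no induced paw is triangle-free or complete multipartite [11].*

**Complexity classes.** The class $\Pi_2^p$ is $\mathrm{coNP}^{\mathrm{NP}}$. Deciding the truth of $\forall y\,\exists z\,\varphi(y,z)$ for a 3-CNF formula $\varphi$ is $\Pi_2^p$-complete [13]. Deciding whether a 3-DNF formula is a tautology is coNP-complete, since it is the complement of 3-SAT (see [2]). A problem is FPT in a parameter $k$ if it can be solved in time $O^*(f(k))$ for a computable $f$.

## 3 Technical Contributions

A reduction to Exists-PSNE may choose the utilities. A reduction to Solvability may choose only the graph, and its yes-instances must have an equilibrium for every pattern, including those for which the gadgets were not designed. We overcome this with two subdivision lemmas. Subdividing every edge three times makes all patterns harmless except those beginning with 101. Subdividing every edge twice does the same for 110. The later entries of the pattern then serve as universally quantified variables.

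The first lemma yields $\Pi_2^p$-completeness, and NP-completeness for maximum degree 3 [Theorem 6]. The second turns the game into an edge allocation problem and yields coNP-completeness for trees of radius at most 13 [Theorem 10]. This holds even though each individual game on a tree can be decided in polynomial time.

We then show that a graph is hereditarily solvable exactly when it has no induced paw, fork or $B(3,3,1)$, and we list all such graphs [Theorem 15]. This extends the existence theorem of [9] to the largest possible class closed under vertex deletion.

Finally, we prove that every graph with $d_2<n/2$ is solvable, and that this bound is sharp for all $n\ge4$ [Theorem 16]. We also give FPT algorithms for $d_2$, for treewidth plus maximum degree, and for the vertex cover number [Theorem 17].

## 4 Results

Statements marked ⋆ are proved in Appendix A.

### 4.1 Hardness Results

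If $T$ begins with 101, then a vertex of degree 2 best-responds exactly when its action and those of its two neighbors have an odd sum. We call this the *parity rule*.

**Lemma 5.** *Let $H$ be obtained from $G$ by replacing every edge $\{u,v\}$ by a path $u,p,q,r,v$ with three new vertices. Then $H$ is solvable if and only if $G$ has a $T$-equilibrium for every $T$ beginning with 101.*

*Proof.* We first show that $H$ has an equilibrium for every other pattern. Observation 3 covers the patterns beginning with 0 or 111.

- If $T$ begins with 100, let all vertices of $G$ play 1 and put $(x_p,x_q,x_r)=(0,1,0)$ on every path. Vertices playing 1 see 0, and the others see 2.
- If $T$ begins with 110, put $(x_p,x_q,x_r)=(1,0,1)$ on every path and let each vertex $v$ of $G$ play $T(d(v))$. Then $p$ and $r$ see at most 1, $q$ sees 2, and $v$ sees $d(v)$.

Now let $T$ begin with 101. By the parity rule, $p,q,r$ all best-respond exactly when
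$$x_p=x_v,\qquad x_r=x_u,\qquad x_q\equiv1+x_u+x_v \pmod 2 .$$
If this holds on every path, each vertex of $G$ sees the same number in $H$ as in $G$. So the $T$-equilibria of $G$ and $H$ are in bijection. ∎

**Theorem 6.** *Solvability is $\Pi_2^p$-complete, even for bipartite graphs. For graphs of maximum degree at most 3 it is NP-complete, again even for bipartite graphs.*

*Proof.* Lemma 2 gives membership in $\Pi_2^p$. If $\Delta\le3$, there are at most 16 relevant patterns, and one equilibrium for each forms an NP certificate.

For hardness, take a sentence $\forall y_1\dots y_s\,\exists z\,\varphi(y,z)$ with $\varphi$ in 3-CNF. The case $s=0$ is 3-SAT. The idea is to let the pattern choose $y$ and the equilibrium choose $z$. We represent $y_i$ by a vertex that is forced to see exactly $2i+2$.

We first rewrite $\varphi$ as a system of equations over the integers, with variables in $\{0,1\}$ and $\bar l=1-l$. As in the standard reduction to 1-in-3 satisfiability, replace each clause $l_1\vee l_2\vee l_3$ by
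$$\bar l_1+t_1+t_2=1,\qquad l_2+t_2+t_3=1,\qquad \bar l_3+t_3+t_4=1,$$
where $t_1,\dots,t_4$ are new existential variables. These equations can be satisfied exactly when the clause is true.

Next, if a variable $\xi$ has $k$ occurrences, replace them by new existential variables $\xi^1,\dots,\xi^k$. Add the equations $\xi^{j-1}+\overline{\xi^{j}}=1$ for $j\in[k]$, where $\xi^0=\xi$. The resulting sentence is equivalent to the original one. Each equation has two or three distinct literals, each literal occurs in at most two equations, and no $y_i$ occurs negated.

We build a graph $G$ as follows.

- For each existential variable $\xi$, create two adjacent vertices $a_\xi$ and $a_{\bar\xi}$.
- For each $i\in[s]$, create a vertex $a_{y_i}$ and $i+1$ five-cycles through it. All other vertices of these cycles are new and distinct.
- For each equation, create a path $b,u,w,p,q,w'$ and attach two leaves to $b$. Join $w$ to $a_l$ for the first literal $l$ of the equation. Join $w'$ to $a_{l'}$ for each remaining literal $l'$.

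Let $H$ be obtained from $G$ as in Lemma 5. It is bipartite and can be built in polynomial time. If $s=0$, its maximum degree is 3. By Lemma 5, it suffices to prove that $G$ has a $T$-equilibrium for every $T$ beginning with 101 if and only if the sentence is true.

For the "if" part, fix such a pattern $T$. Put $y_i=T(2i+2)$ and extend $y$ to a solution of the system. Define a profile as follows.

- Each $a_l$ plays the value of $l$.
- On each five-cycle through $a_{y_i}$, the other four vertices play $1,y_i,y_i,1$ in order.
- In the gadget of an equation with first literal $l$, put $x_b=1$, $x_p=1-l$ and $x_q=l$. Its other vertices play 0.

The degree-2 vertices of the five-cycles obey the parity rule, and $a_{y_i}$ sees $2i+2$. In each pair $\{a_\xi,a_{\bar\xi}\}$ or $\{p,q\}$, one vertex plays 1 and sees 0, while the other plays 0 and sees 1. The vertex $b$ sees 0. Its two leaves, $u$ and $w$ all see 1. The vertex $w'$ sees the left-hand side of its equation, which is 1. So the profile is a $T$-equilibrium.

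For the "only if" part, fix any $y\in\{0,1\}^s$. Let $T(1)=0$, let $T(2i+2)=y_i$ for $i\in[s]$, and let $T$ be 1 elsewhere. Then $T$ begins with 1011. Take a $T$-equilibrium $x$ of $G$. In it, a vertex of degree at most 3 plays 0 exactly when it sees 1.

Consider the gadget of an equation. If $x_b=0$, both leaves play 1, so $b$ sees 2 or 3, a contradiction. Hence $x_b=1$ and the leaves play 0. As $b$ cannot see 1, we get $x_u=0$. So $u$ sees exactly 1, which gives $x_w=0$. The parity rule at $p$ and $q$ now gives $x_p+x_q=1$ and $x_{w'}=0$. Thus $w$ and $w'$ each see exactly 1. Adding these two counts and subtracting $x_p+x_q$, we find that exactly one literal $l$ of the equation has $x_{a_l}=1$.

Since all vertices $w,w'$ play 0, we have $x_{a_{\bar\xi}}=1-x_{a_\xi}$ for every existential variable $\xi$.

Finally, consider a five-cycle $a_{y_i},e_1,e_2,e_3,e_4$. The parity rule gives $x_{e_2}=x_{e_3}=x_{a_{y_i}}$, and hence $x_{e_1}=x_{e_4}=1$. So $a_{y_i}$ sees $2i+2$ and plays $y_i$. The actions of the vertices $a_l$ therefore form a solution of the system that extends $y$. ∎

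We next turn to trees. The five-cycles were essential above, so we need a different encoding.

Let $F$ be a graph with vertex weights $\ell(v)\in\mathbb N_0$. We obtain an unweighted graph $\widehat F$ by replacing each edge $e=\{u,v\}$ by a path $u,e_u,e_v,v$ and attaching $\ell(v)$ new leaves to each $v\in V(F)$.

**Definition 7.** An *allocation* of $F$ assigns each edge to one or both of its ends, which are said to *hold* it. The *load* $\lambda(v)$ is $\ell(v)$ plus the number of edges held by $v$. Given a pattern $T$, the vertex $v$ is *idle* if $T(\lambda(v))=0$. The allocation is *valid* if:

- **(V1)** every idle vertex holds all its incident edges;
- **(V2)** whenever both ends of an edge hold it, both are idle.

**Lemma 8.** *The graph $\widehat F$ is solvable if and only if $F$ has a valid allocation for every $T$ beginning with 110.*

*Proof.* The set $V(F)$ is a perfect code of $\widehat F$, and all other vertices have degree at most 2. So Observation 3 covers every pattern that does not begin with 110.

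Let $T$ begin with 110. Then each new leaf best-responds exactly when it plays 1. The best response of $e_v$ is 0 exactly when both $v$ and $e_u$ play 1.

Given a $T$-equilibrium, let $v$ hold $e$ when $e_v$ plays 1. Every edge is held, because $x_{e_v}=0$ implies $x_{e_u}=1$. Each $v\in V(F)$ sees $\lambda(v)$, so it plays 0 exactly when it is idle. If $x_v=0$, then every $e_v$ plays 1, which is (V1). If $x_{e_u}=x_{e_v}=1$, then $x_u=x_v=0$, which is (V2).

Conversely, take a valid allocation. Let the new leaves play 1, let $v$ play $T(\lambda(v))$, and let $e_v$ play 1 exactly when $v$ holds $e$. Only the vertices $e_v$ need checking. If $v$ does not hold $e$, then $u$ holds it and $v$ is not idle by (V1), so $e_v$ sees 2. If $v$ holds $e$, then by (V2) either $u$ does not hold it or $v$ is idle, so $e_v$ sees at most 1. ∎

We now design subtrees that inspect the pattern. A *test* is a rooted weighted tree with one additional *dangling* edge at its root. A *state* of a test is an allocation of its ordinary edges, together with a choice of whether the root holds the dangling edge, such that (V1) holds at every vertex and (V2) holds at every ordinary edge. The dangling edge is treated as an edge of the root, both in the load and in (V1). A state is *active* if the root holds the dangling edge, and *passive* otherwise.

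We use only tests built by the following two rules.

- For $j\ge3$, the test $\mathrm{Zero}(j)$ has a root of weight 1 with $j-2$ children, each of weight $j-1$.
- For $\ell\in\mathbb N_0$ and tests $X_1,\dots,X_k$ with $k\ge0$, the test $\mathrm{Gate}(\ell;X_1,\dots,X_k)$ consists of disjoint copies of the $X_i$ and two new adjacent vertices. One is the root, of weight 1. The other is the *core*, of weight $\ell$. The dangling edge of each $X_i$ becomes an edge to the core.

A *witness* for this gate is a set $I\subseteq[k]$ such that every $X_i$ with $i\in I$ has an active state and
$$T(\ell+k-|I|)=1 .$$
When $k=0$ we write $\mathrm{Gate}(\ell)$. This gate has a witness exactly when $T(\ell)=1$.

**Lemma 9.** *Let $T$ begin with 110.*

1. *Every test built by these rules has a passive state.*
2. *$\mathrm{Zero}(j)$ has an active state if $T(j)=0$. It has none if $T(j-1)=0$ and $T(j)=1$.*
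3. *A gate with a witness has an active state. If $T(3)=1$, the converse also holds.*

*Proof.* (1) In $\mathrm{Zero}(j)$, give each ordinary edge to the child alone. In a gate, put every $X_i$ in a passive state, by induction, and give all edges at the core to the core alone. The children in the first case, and the core in the second, hold all their edges and so satisfy (V1). The root has load 1 and is not idle. No new edge is held twice.

(2) Suppose $T(j)=0$, and let every vertex hold all its edges. Every load is then $j$, so all vertices are idle and we have an active state.

Now suppose $T(j-1)=0$ and $T(j)=1$. A child that does not hold its edge has load $j-1$ and violates (V1). So each child holds its edge, has load $j$, and is not idle. By (V2), the root holds no ordinary edge. In an active state it would therefore have load 2 and violate (V1).

(3) Given a witness $I$, put $X_i$ in an active state for $i\in I$ and in a passive state otherwise. Let the core hold exactly the edges to the passive $X_i$, and let the root hold both its edges. The core has load $\ell+k-|I|$ and is not idle. No new edge is held twice, so this is an active state.

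Conversely, suppose $T(3)=1$ and take an active state. The root holds its edge to the core, since otherwise it has load 2 and violates (V1). So it has load 3 and is not idle. By (V2), the core does not hold that edge, and then by (V1) the core is not idle. Let $I$ be the set of $i$ for which the core does not hold the edge to $X_i$. For $i\in I$, the state restricts to an active state of $X_i$. The load of the core is $\ell+k-|I|$, so $I$ is a witness. ∎

**Theorem 10.** *Solvability is coNP-complete for trees, even for trees of radius at most 13.*

*Proof.* A pattern without an equilibrium certifies that a tree is not solvable, and it can be verified in polynomial time by Fact 4(2). So the problem is in coNP.

For hardness, let $\psi$ be a 3-DNF formula with variables $y_1,\dots,y_s$ and $m\ge1$ terms of three literals each. The idea is to build one test that evaluates $\psi$ on an assignment read from the pattern. This test needs $T(h)=1$ for a certain position $h$. A second test supplies an equilibrium whenever $T(h)=0$.

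Put $h=m+4$ and $j_i=h+2+2i$ for $i\in[s]$. Represent the literal $y_i$ by $\mathrm{Gate}(j_i)$ and the literal $\bar y_i$ by $\mathrm{Zero}(j_i)$. Let $L_{t,1},L_{t,2},L_{t,3}$ represent the literals of the $t$-th term, and define
$$D_t=\mathrm{Gate}(h;L_{t,1},L_{t,2},L_{t,3}),\qquad X=\mathrm{Gate}(5;D_1,\dots,D_m),\qquad Y=\mathrm{Gate}(0;\mathrm{Zero}(h),X).$$
Obtain $F$ from $Y$ by deleting the dangling edge and adding 1 to the weight of the root. The valid allocations of $F$ correspond exactly to the active states of $Y$.

The graph $\widehat F$ is a tree and can be built in polynomial time. In $F$, every vertex is within distance 4 of the core of $X$. So $\widehat F$ has radius at most $3\cdot4+1=13$. By Lemma 8, it remains to prove that $Y$ has an active state for every $T$ beginning with 110 if and only if $\psi$ is a tautology. We use Lemma 9 throughout.

For the "if" part, fix such a pattern $T$. Since $T(1)=1$, it is enough that one of $\mathrm{Zero}(h)$ and $X$ has an active state. If $T(h)=0$, then $\mathrm{Zero}(h)$ has one.

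Suppose $T(h)=1$, and put $y_i=T(j_i)$. Some term, say the $t$-th, is true under $y$, so its three literal tests have active states. As $T(h+3-3)=1$, the set $\{1,2,3\}$ is a witness for $D_t$. As $T(5+m-1)=T(h)=1$, the set $\{t\}$ is a witness for $X$.

For the "only if" part, suppose that $y$ falsifies $\psi$. Let $T$ equal 1 exactly on
$$\{0,1,3,h\}\cup\{j_i: y_i=1\}.$$
Then $T$ begins with 1101, so a gate has an active state only if it has a witness. Also, $T$ vanishes at $h-1,h+1,h+2,h+3$ and at every $j_i-1$. We deduce the following in turn.

- The test of a false literal has no active state.
- Every term contains a false literal, so a witness for $D_t$ would have $|I|\le2$. But then $T(h+3-|I|)=0$. So no $D_t$ has an active state.
- A witness for $X$ would have to be empty, but $T(5+m)=T(h+1)=0$. So $X$ has no active state.
- $\mathrm{Zero}(h)$ has no active state, because $T(h-1)=0$ and $T(h)=1$.
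- A witness for $Y$ would have to be empty, but $T(2)=0$.

Hence $Y$ has no active state. ∎

The trees in Theorem 10 have treewidth 1, circuit rank 0, treedepth at most 14 and diameter at most 26. This gives the following.

**Corollary 11.** *Unless $\mathrm P=\mathrm{NP}$, Solvability has no algorithm running in time $n^{f(k)}$, for any function $f$, where $k$ is the sum of the treewidth, circuit rank, treedepth and diameter.*

### 4.2 Characterization of Hereditarily Solvable Graphs

The picture is much simpler when all induced subgraphs must be solvable. We start with three obstructions, all caused by the same pattern.

**Lemma 12.** *If $T$ begins with 1101, then the paw, the fork and $B(3,3,1)$ have no $T$-equilibrium.*

*Proof.* Suppose that $x$ is a $T$-equilibrium of one of these graphs. A vertex plays 0 exactly when it sees 2. In particular, leaves play 1.

*Paw.* Let $u,v,w$ be the triangle, with the leaf attached to $w$. If $x_w=0$, then $u$ and $v$ play 1, so $w$ sees 3. If $x_w=1$, then $x_u=1-x_v$, so $w$ sees 2. In both cases $w$ does not best-respond.

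*Fork.* Let $u$ have degree 3 and $v$ have degree 2. Then $x_u=T(2+x_v)=x_v$ and $x_v=T(1+x_u)=1-x_u$, a contradiction.

*$B(3,3,1)$.* Let the sides be $\{u,u_1,u_2\}$ and $\{v,v_1,v_2\}$, with $\{u,v\}$ missing. The vertices $u_1,u_2$ have the same neighbors, so they play a common action $\alpha$. Likewise $v_1,v_2$ play a common action $\beta$. We get $x_u=1-\beta$ and $x_v=1-\alpha$. If $\alpha=0$, then $v_1$ sees at most 1, so $\beta=1$. But then $u_1$ sees 3, a contradiction. So $\alpha=1$, and by symmetry $\beta=1$. Now $u_1$ sees 2, again a contradiction. ∎

The bipartite case of the next lemma is due to Alekseev [1].

**Lemma 13 (⋆).** *A connected triangle-free graph with no induced fork is a path, a cycle, or a graph $B(a,b,\mu)$.*

Call a graph *basic* if it is one of the following:

- a path or a cycle;
- a complete multipartite graph;
- $B(2,b,\mu)$ with $b\ge2$ and $\mu\in\{1,2\}$;
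- the $2\times3$ grid $B(3,3,2)$, the cube $B(4,4,4)$, or the cube minus a vertex, $B(3,4,3)$.

**Lemma 14.** *Every basic graph is solvable.*

*Proof.* Fact 4(1) covers paths and cycles. Fix a pattern $T$.

In a complete multipartite graph, start with $S=V$. While some part $P\subseteq S$ satisfies $T(|S|-|P|)=0$, remove $P$ from $S$. Let exactly the vertices of the final set $S$ play 1. A vertex in a part $P\subseteq S$ sees $|S|-|P|$, and it best-responds by the stopping condition. A vertex outside $S$ sees $|S|$, and $T(|S|)=0$ by the last removal.

The remaining graphs have the form $B(a,b,\mu)$ with $\mu\ge1$. The two ends of a missing edge form a perfect code. By Observation 3, we may therefore assume that $T$ begins with 11.

Consider $B(2,b,\mu)$. If $T(2)=1$, Observation 3 applies. If $T(2)=0$, let the common neighbors of the two vertices on the first side play 0, and let everyone else play 1. The former see 2 and the latter see at most 1.

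The last three graphs have maximum degree 3. If $T$ begins with 1111, everyone plays 1. If it begins with 1110 or 1100, Fact 4(3) applies, as later entries are irrelevant. For 1101 we use the following equilibria.

- In the cube, everyone plays 1 and sees 3.
- In $B(3,4,3)$, exactly the four vertices of degree 3 play 1. They induce $K_{1,3}$, and the other vertices see 2.
- In the grid, one row plays $1,1,1$ and the other plays $0,1,0$. These rows see $1,3,1$ and $2,1,2$, respectively. ∎

**Theorem 15.** *The following are equivalent for a graph $G$.*

1. *$G$ is hereditarily solvable.*
2. *$G$ has no induced paw, fork or $B(3,3,1)$.*
3. *Every component of $G$ is basic.*

*Proof.* We first determine which graphs $B(a,b,\mu)$ with $a\le b$ have no induced $B(3,3,1)$. This is clearly so if $a\le2$ or $\mu=0$.

Let $a\ge3$ and $\mu\ge1$. An induced $B(3,3,1)$ consists of the ends of a missing edge and a four-cycle avoiding them. So it exists exactly when $B'=B(a-1,b-1,\mu-1)$ has a four-cycle.

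Any two vertices on the first side of $B'$ have at least $b-3$ common neighbors. If $\mu<a$, some vertex on that side misses no edge, so some pair has at least $b-2$ common neighbors. Hence $B'$ has a four-cycle unless $b=3$, or $b=4$ and $\mu=a$. It also has one when $(a,b,\mu)=(3,3,1)$. The remaining triples are
$$(3,3,2),\quad(3,3,3),\quad(3,4,3),\quad(4,4,4).\tag{$*$}$$
For these, $B'$ is $P_4$, $2K_2$, $P_5$ and $C_6$, respectively, and none has a four-cycle. Note that $B(3,3,3)$ is itself the cycle $C_6$.

(1) ⇒ (2). This is Lemma 12.

(2) ⇒ (3). By Fact 4(4) and Lemma 13, each component is complete multipartite, a path, a cycle, or $B(a,b,\mu)$ with $a\le b$ and $\mu\ge1$. In the last case, connectivity gives $a\ge2$. So either $a=2$ or the triple is listed in $(*)$, and the component is basic.

(3) ⇒ (2). The three obstructions are connected, so it suffices to consider a basic graph. Each obstruction has a vertex of degree 3, so none occurs in a path or a cycle. Each has three vertices that span exactly one edge, so none occurs in a complete multipartite graph.

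A connected induced subgraph of $B(a,b,\mu)$ is bipartite, and each of its vertices is non-adjacent to at most one vertex on the opposite side. This rules out the paw and the fork. The discussion leading to $(*)$ rules out $B(3,3,1)$.

(2) ⇒ (1). Every induced subgraph of $G$ satisfies (2), and hence (3). It is therefore solvable by Lemma 14. ∎

In particular, hereditary solvability can be tested in polynomial time. Moreover, one pattern decides it. If every induced subgraph of $G$ has an equilibrium for some fixed pattern beginning with 1101, then every induced subgraph has an equilibrium for every pattern.

### 4.3 Tractable Results

Deleting two edges with a common end from a large complete graph creates an induced paw, and so destroys hereditary solvability. Solvability itself survives many more deletions.

**Theorem 16.** *Every graph with $d_2<n/2$ is solvable. For every $n\ge4$, there is an unsolvable graph on $n$ vertices with $d_2=\lceil n/2\rceil$.*

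*Proof.* Suppose $d_2<n/2$. Let $s_1\le\dots\le s_r$ be the sizes of the components of the complement graph. Then $r\ge n-d_2>n/2$.

We claim that $s_i\le1+\sum_{j<i}s_j$ for all $i$. Otherwise $s_i\ge i+1$ for some $i$, and
$$n\ge(i-1)+(i+1)+2(r-i)=2r>n,$$
a contradiction. By the claim and induction on $i$, every integer from 0 to $s_1+\dots+s_i$ is a sum of some of $s_1,\dots,s_i$.

Fix a pattern $T$. If $T(0)=\dots=T(n-1)=1$, everyone plays 1. Otherwise, let $k$ be least with $T(k)=0$. Choose a union $S$ of components of the complement with $|S|=k$, and let exactly $S$ play 1. Each vertex outside $S$ is adjacent to all of $S$ and sees $k$. Each vertex in $S$ sees less than $k$. So this is a $T$-equilibrium.

For the second statement, put $m=\lfloor n/2\rfloor-1\ge1$. Take a clique on $n-1$ vertices and partition it into sets $C$ and $Q$ with $|C|=m$. Add a vertex $v$ adjacent exactly to $C$. Then $d_2=|Q|=\lceil n/2\rceil\ge m+1$. Let $T$ vanish exactly at $m+1,m+3,m+5,\dots$.

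Suppose that there is a $T$-equilibrium, and let $t$ clique vertices play 1 in it. The vertex $v$ sees at most $m$, so it plays 1. A vertex of $C$ thus either plays 1 and sees $t$, or plays 0 and sees $t+1$. Since $T$ has no two consecutive zeros, both cases give $T(t)=1$.

A vertex of $Q$ playing 0 would see $t$, so all of $Q$ plays 1. Therefore $t\ge m+1$ and $T(t-1)=1$. But $T$ vanishes at one of any two consecutive integers that are at least $m$, a contradiction. ∎

Adding a vertex adjacent to all others increases $n$ and leaves $d_2$ unchanged. So every graph is an induced subgraph of a solvable graph, and no induced subgraph is an obstruction to solvability itself.

We end with the algorithms that complement Theorem 6 and Corollary 11.

**Theorem 17 (⋆).** *Solvability can be decided in each of the following running times:*

1. *$O^*(16^{d_2})$;*
2. *$O^*(2^{\Delta}\Delta^{O(k)})$, given a tree decomposition of width $k$;*
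3. *$O^*(2^{2^{O(k)}})$, where $k$ is the vertex cover number.*

## 5 Conclusion and Future Work

We asked which networks have a PSNE in every fully homogeneous BNPG game. Recognizing them is $\Pi_2^p$-complete. It becomes NP-complete for maximum degree 3, coNP-complete for trees, and FPT in maximum degree and treewidth together. The networks that keep the guarantee under all vertex deletions are described by three forbidden induced subgraphs.

Several questions remain. Does the proportion of solvable graphs on $n$ vertices tend to zero? What is the complexity of Solvability for regular graphs? Is the doubly exponential dependence on the vertex cover number necessary? One can also ask both of our questions for games in which the players share a benefit function but have different costs.

## A Missing Proofs

*Proof of Lemma 2.* Given $g$ and $c$, put $T(k)=1$ exactly when $g(k+1)-g(k)\ge c$. Every $T$-equilibrium is then a PSNE.

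Conversely, given $T$, put $c=1$ and $g(k)=1+2\sum_{j<k}T(j)$. This function is positive and non-decreasing. A player who sees $k$ gains $2T(k)-1$ by playing 1 instead of 0. So the PSNE of this game are exactly the $T$-equilibria. ∎

*Proof of Lemma 13.* If $\Delta\le2$, the graph is a path or a cycle, so assume $\Delta\ge3$. As there is no triangle and no induced fork, the following holds.

> (†) If three vertices have a common neighbor, then no vertex is adjacent to exactly one of them.

Let $v$ have degree $\Delta$, and let $A$ be its neighborhood, which is independent. Let $W$ consist of $v$ and the vertices at distance 2 from $v$.

Each vertex of $W$ has a neighbor in $A$, so by (†) it has at most one non-neighbor in $A$. Since $|A|\ge3$, any two vertices of $W$ have a common neighbor in $A$. Hence $W$ is independent. Moreover, for all distinct $w,w'\in W\setminus\{v\}$, the triple $v,w,w'$ has a common neighbor. Applying (†) to these triples gives two conclusions.

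- Each vertex of $A$ has at most one non-neighbor in $W$.
- Each vertex at distance 3 from $v$ is adjacent to all of $W\setminus\{v\}$.

A vertex of $W\setminus\{v\}$ already has at least $\Delta-1$ neighbors in $A$. So there is at most one vertex $z$ at distance 3 from $v$.

If $z$ exists, then $z$ and two suitable vertices of $A$ have a common neighbor in $W$. A vertex at distance 4 from $v$ would be adjacent to exactly one of these three, contrary to (†).

Thus the graph is bipartite. One side is $W$, and the other is $A$ together with $z$ if it exists. Every vertex has at most one non-neighbor on the opposite side, so the missing edges form a matching. ∎

*Proof of Theorem 17.* (1) If $d_2<n/2$, answer yes by Theorem 16. Otherwise $n\le2d_2$, and we test all $2^n$ profiles against all $2^n$ choices of $T(0),\dots,T(n-1)$.

(2) For each of the $2^{\Delta+1}$ choices of $T(0),\dots,T(\Delta)$, build the game from the proof of Lemma 2 and apply Fact 4(2).

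(3) Edgeless graphs are solvable, so let $k\ge1$. Find a vertex cover $S$ of size $k$ in time $O^*(2^k)$ by branching on edges.

Fix $\tau:\{0,\dots,k\}\to\{0,1\}$. Extend each profile on $S$ to the whole graph by letting every $w\notin S$ play $\tau(n_w)$. This is well defined because all neighbors of $w$ lie in $S$. Call the resulting $2^k$ profiles *candidates*.

For a pattern $T$ extending $\tau$, the $T$-equilibria are exactly the candidates in which every vertex of $S$ best-responds. So some extension of $\tau$ has no equilibrium if and only if we can choose, for each candidate $x$, a vertex $v(x)\in S$ such that the requirements
$$T\big(n_{v(x)}\big)=1-x_{v(x)}\qquad\text{(with $n_{v(x)}$ computed in $x$)}$$
are consistent with one another and with $\tau$. There are $2^{k+1}k^{2^k}$ ways to choose $\tau$ and these vertices, and each is checked in time $O^*(2^k)$. The graph is solvable exactly when none of them is consistent. ∎
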